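# The Cost of Hessian-Gradient Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adaptive Inertial Method (AIM) of Long, He, Ye and Zhang can use the Hessian-gradient product as its inertial term, and attains the rate $O(1/k^2)$ when the Hessians have a special algebraic form. We prove that no choice of parameters extends this rate to convex functions with Lipschitz gradient and Lipschitz Hessian, in unrestricted dimension. The result covers every Newton–Krylov method whose step is a polynomial in the current Hessian applied to the current gradient. The polynomials may be chosen with full knowledge of the objective.

Let $N$ count gradients and exact Hessian-vector products. No such method guarantees error $O(N^{-p})$ at all its iterates with $p>18/11$. Under the Armijo condition, which AIM enforces, accuracy $\varepsilon$ requires $N=\Omega(\varepsilon^{-9/14})$, whereas Nesterov's method needs $O(\varepsilon^{-1/2})$ gradients. Under a sufficient decrease condition on the gradient norm, which a suitably regularized Newton method satisfies, the optimal complexity is exactly $\Theta(\varepsilon^{-1/2})$ iterations and $N=\Theta(\varepsilon^{-3/4})$.

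## 1. Introduction

We study the problem
$$
\min_{x\in\mathbb R^n} f(x),
$$
where $f$ is convex, twice differentiable, and satisfies
$$
\|\nabla^2f(x)\|\le D,\qquad \|\nabla^2f(x)-\nabla^2f(x')\|\le L\|x-x'\|\qquad\text{for all }x,x'. \tag{1.1}
$$
Write $g^k=\nabla f(x^k)$ and $H_k=\nabla^2f(x^k)$. Many methods use curvature without inverting a matrix, through steps of the form
$$
x^{k+1}=x^k-q_k(H_k)g^k, \tag{1.2}
$$
with $q_k$ a polynomial. Examples include:

- **Gradient descent**, with any rule for the step sizes.
- **AIM with Hessian-gradient inertia** [1], where $x^{k+1}=x^k-\beta_kg^k+\gamma_kH_kg^k$.
- **AIM with polynomial inertia** [1, Theorem 3.3].
- **Unpreconditioned Hessian-free Newton methods**, such as truncated Newton [2], trust-region [3] and cubic regularization [4], when the inner Krylov solver starts from zero.

The regularized Newton method has rate $O(1/k^2)$ under (1.1) [5]. According to [1], a single Hessian-gradient product reproduces its step when $H_k^2$ is a multiple of $H_k$, and a polynomial of degree $n-1$ does so in general. In the experiments of [1], a single product already competes with accelerated methods.

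This leaves a basic question. Can curvature at the current point replace the velocity used by Nesterov's method? We show that it cannot, and that the loss is polynomial.

### Contributions

Let $N_k$ be the number of gradients and Hessian-vector products used to reach $x^k$. The following bounds are for fixed $D$, $L$ and initial distance, with dimension allowed to grow.

1. **A barrier for all coefficients.** No method (1.2) guarantees $f(x^k)-f^*=O(N_k^{-p})$ at all iterates with $p>18/11$ (Theorem 2.8). No monotonicity is assumed.

2. **A stronger barrier under the Armijo condition.** Reaching accuracy $\varepsilon$ at any iterate costs $\Omega(\varepsilon^{-9/14})$ (Theorem 2.7). Thus Hessian-gradient AIM, with its own step-size test, has no worst-case rate better than $k^{-14/9}$.

3. **An exact complexity.** Under the gradient-norm test (2.2) with constant at most $1/2$, both $\Theta(\varepsilon^{-1/2})$ iterations and total cost $\Theta(\varepsilon^{-3/4})$ are optimal (Theorems 3.3 and 3.5).

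We do not prove that the exponents $18/11$ and $9/14$ are sharp. The model excludes preconditioners, finite-difference products, and directions stored from earlier iterations.

### Related works

Nesterov's method [6] attains the first-order lower bound $\Omega(\varepsilon^{-1/2})$ [7]. With exact Hessians, the optimal number of iterations is of order $\varepsilon^{-2/7}$, and the lower bound of Arjevani, Shamir and Shiff [8] uses a chain of cubic terms. Carmon et al. [9] implement an accelerated second-order method with Hessian-vector products, using momentum in the outer loop. Oracle lower bounds apply to all algorithms, so they cannot separate (1.2) from Nesterov's method. To our knowledge, no lower bound above $\varepsilon^{-1/2}$ was known for (1.2).

The $O(1/k^2)$ iteration rate of regularized Newton methods is due to Nesterov and Polyak [10] for cubic regularization. It was obtained for gradient regularization by Mishchenko [5] and by Doikov and Nesterov [11]. Combining it with Krylov estimates such as those of [12] suggests the cost $\varepsilon^{-3/4}$. The new points in Section 3 are the gradient-norm test and the matching lower bound.

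For gradient descent with predetermined steps, the silver schedule [13] improves on $1/k$. The lower bounds in [14–17] culminate in its optimality, and several of them use one-sided functions that punish long steps. The closest precedent for our strategy is the anytime $k^{-4/3}$ lower bound of Tsai et al. [18], which limits both the size and the number of long steps.

Those results choose the hard function after the schedule and impose no bound on the Lipschitz constant of the Hessian. Here one function must defeat all real polynomials, of all degrees, while satisfying (1.1).

### Organization

Section 2 defines the model and proves the first two barriers. Section 3 determines the complexity under the gradient-norm test. Section 4 concludes.

### Notations

Norms are Euclidean or operator norms, $z_+=\max\{z,0\}$, and $\mathbf 1$ is the all-ones vector. We put $s^k=x^{k+1}-x^k$ and $y^k=g^{k+1}-g^k$.

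The class $\mathcal F(D,L,R)$ consists of pairs $(f,x^0)$, in any finite dimension, such that $f$ is convex, satisfies (1.1), and has a minimizer within distance $R$ of $x^0$. "Small $\varepsilon$" means below a threshold depending on the other fixed parameters.

## 2. Polynomial Inertia

> A **Newton–Krylov sequence** is any sequence (1.2) with nonzero real polynomials $q_k$. The cost of reaching $x^k$ is
> $$N_k=\sum_{l<k}(1+\deg q_l).$$
> For $c\in(0,1)$, the sequence passes the **Armijo test** if, for all $k$,
> $$f(x^{k+1})\le f(x^k)+c\langle g^k,s^k\rangle. \tag{2.1}$$
> It passes the **gradient-norm test** if, for all $k$,
> $$\|g^{k+1}\|^2\le\|g^k\|^2-c\|y^k\|^2. \tag{2.2}$$

**Remark 2.1.** Choosing $q_k$ is free. Line searches, rejected trial steps and randomization therefore do not affect our lower bounds.

The model is invariant under rescaling $x$ and $f$. Replacing $f(x)$ by $f(Rx/3)$ maps $\mathcal F(D,L,R)$ onto $\mathcal F(DR^2/9,LR^3/27,3)$. We take $R=3$ in the lower-bound proofs.

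**Remark 2.2.** An AIM step is $s^k=-\beta_k\mathrm M_k^{-1}g^k$ with $\mathrm M_k\succeq I$. Both versions of the step-size test in [1] imply
$$
\langle s^k,y^k\rangle\le\eta\|s^k\|_{\mathrm M_k}^2/\beta_k=-\eta\langle g^k,s^k\rangle .
$$
Convexity then gives (2.1) with $c=1-\eta$.

A minimizer of a trust-region or cubic model on a Krylov subspace decreases the model by at least $-\frac12\langle g^k,s^k\rangle$. Hence the usual ratio test also implies (2.1).

### 2.1. Theoretical Insight for Long Steps

Our hard functions are sums of two independent blocks. The first block requires many long steps. The second is quadratic, and forces the method to pay for those steps, because the same polynomial acts on both blocks.

Factor over $\mathbb C$ and define the **length** $\sigma_k$ of step $k$ by
$$
1-\lambda q_k(\lambda)=\prod_i(1-h_{k,i}\lambda),\qquad \sigma_k=\sum_i|h_{k,i}|.
$$
Since $|\lambda q_k(\lambda)|\le e^{\lambda\sigma_k}-1$ for $\lambda\ge0$, we have
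$$
|q_k(0)|\le\sigma_k,\qquad |q_k(\lambda)|\le2\sigma_k\quad\text{for }0\le\lambda\le1/\sigma_k. \tag{2.3}
$$

The quadratic block has a size $M$ and an amplitude $\omega>0$:
$$
Q(w)=\frac D2\sum_{i=1}^M w_i^2\sin^2\phi_i,\qquad \phi_i=\frac{(2i-1)\pi}{4M},\qquad w^0=\frac{\omega}{\sqrt M}\mathbf 1 .
$$
Let $S_j$ be the polynomial of degree $j$ defined by $S_j(D\sin^2\phi)=\sin((2j+1)\phi)/\sin\phi$. Its roots are positive, and
$$
\begin{gathered}
S_j(0)=2j+1,\qquad S_j'(0)=-\frac{2j(j+1)(2j+1)}{3D},\\
|S_j(\lambda)|\le\min\{2j+1,\sqrt{D/\lambda}\}\quad\text{on }[0,D].
\end{gathered} \tag{2.4}
$$

**Lemma 2.3.** *Let $f(x',w)=F(x')+Q(w)$. Then $Q(w^0)=D\omega^2/4$. If a Newton–Krylov sequence has $N_k<M$ and $Q(w^k)\le\Gamma^2Q(w^0)$, then for every $h>0$,*
$$
\sum_{l<k}\min\{\sigma_l,h\}\le h\log(2M^{3/2}\Gamma)+7N_k\sqrt{h/D}, \tag{2.5}
$$
$$
\Big|\sum_{l<k}q_l(0)\Big|\le 4\Gamma N_k^{7/2}/D. \tag{2.6}
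$$

*Proof.* The polynomial $P(\lambda)=\prod_{l<k}(1-\lambda q_l(\lambda))$ has degree $N_k$, and $w_i^k=P(D\sin^2\phi_i)w_i^0$. Expand $P=\sum_{j\le N_k}p_jS_j$. The discrete orthogonality relations
$$
\frac1M\sum_{i=1}^M\sin((2j+1)\phi_i)\sin((2j'+1)\phi_i)=\tfrac12\delta_{jj'}\qquad(0\le j,j'<M)
$$
give $Q(w^k)=\frac14D\omega^2\sum_jp_j^2$. This proves the formula for $Q(w^0)$ and shows that $\sum_jp_j^2\le\Gamma^2$.

Since $P'(0)=-\sum_{l<k}q_l(0)$, Cauchy–Schwarz and (2.4) give (2.6). They also give $|P|\le B:=2M^{3/2}\Gamma$ on $[0,D]$.

We now count zeros in the classical way (see [19]). The Bernstein–Walsh inequality states that, for complex $\lambda$,
$$
|P(\lambda)|\le B\exp\Big(N_k\operatorname{arccosh}\frac{|\lambda|+|D-\lambda|}{D}\Big)\le B\exp\big(2N_k\sqrt{|\lambda|/D}\big).
$$
Since $P(0)=1$, Jensen's formula on the circle $|\lambda|=e/u$ yields
$$
\#\{(l,i):l<k,\ |h_{l,i}|\ge u\}\le\log B+2N_k\sqrt{e/(Du)} .
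$$
Integrate over $0<u<h$. Then use $4\sqrt e<7$ and $\min\{\sigma_l,h\}\le\sum_i\min\{|h_{l,i}|,h\}$ to obtain (2.5). ∎

Thus $J$ steps of length $h$ cost at least a constant times $J\sqrt{Dh}$, once $J$ exceeds a logarithmic threshold.

### 2.2. A Function with Many Walls

Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(z)=\frac16\min\{Lz_+,D\}$. It is convex, vanishes for $z\le0$, and satisfies
$$
\psi(z)\ge\tfrac1{36}\min\{Lz^3,Dz^2\}\qquad(z\ge0). \tag{2.7}
$$
Fix an integer $J$, a slope $0<a\le\psi'(1)$, and $\omega\le1$. For $x=(t,u,w)\in\mathbb R\times\mathbb R^J\times\mathbb R^M$, put
$$
f(x)=-at+\psi(t-1)+\sum_{j=1}^J\psi(z_j)+Q(w),\qquad z_j=\frac{t-j/J}{\sqrt J}-u_j, \tag{2.8}
$$
and start at $x^0=(0,0,w^0)$. We call $\psi(z_j)$ wall $j$. The method can remove a wall by raising $u_j$, but only after running into it.

**Lemma 2.4.** *The pair $(f,x^0)$ belongs to $\mathcal F(D,L,3)$, and $-2a\le f^*\le-a$. Moreover,*
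$$
f(x)-f^*\ge\sum_j\psi(z_j)+Q(w), \tag{2.9}
$$
*and $f(x)-f^*\le a/4$ implies $t\ge3/4$.*

*Proof.* The linear part of $(t,u)\mapsto(t-1,z)$ has norm at most $\sqrt3$. Hence the $(t,u)$ block of the Hessian has norm at most $D/2$ and Lipschitz constant at most $3\sqrt3L/6<L$.

The function $-at+\psi(t-1)$ has a minimizer $t^*\in[1,2]$, and its minimum lies in $[-2a,-a]$. All other terms of $f$ are nonnegative, and they vanish at $u_j^*=(t^*-j/J)/\sqrt J$ and $w^*=0$. This point is within distance $\sqrt{4+4+1}=3$ of $x^0$. This proves the claims up to (2.9). The last claim follows from $f(x)\ge-at$. ∎

For a Newton–Krylov sequence, let $K_*$ be the first index with $t_k\ge3/4$. Define
$$
T_k=\min\Big\{1,\max_{i\le k}t_i\Big\},\qquad Z_k=J^{-1/2}\sum_j(z_j^k)_+,\qquad \tau=\psi(J^{-3/2}).
$$
Two facts hold for $k<K_*$.

First, if $z_j^k\le0$, the coordinate direction of $u_j$ is orthogonal to $g^k$ and lies in $\ker H_k$. Therefore
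$$
z_j^k\le0\ \Longrightarrow\ u_j^{k+1}=u_j^k. \tag{2.10}
$$
By induction, $j/J\ge T_k$ implies $u_j^0=\dots=u_j^{k+1}=0$.

Second, the vector $\ell=(1,J^{-1/2}\mathbf 1,0)$ satisfies $H_k\ell=0$ and $\langle\ell,g^k\rangle=-a$. Therefore
$$
t_{k+1}-t_k+J^{-1/2}\sum_j(u_j^{k+1}-u_j^k)=aq_k(0). \tag{2.11}
$$

**Lemma 2.5.** *For $k<K_*$, we have $T_{k+1}-T_k\le(2+W_k/\tau)/J$, where*
$$
W_k=\min\big\{f(x^{k+1})-f^*,\ f(x^{k+1})-f(x^k)-\langle g^k,s^k\rangle\big\}.
$$

*Proof.* At least $J(T_{k+1}-T_k)-2$ indices $j$ satisfy $T_k<j/J\le T_{k+1}-1/J$. Each has $z_j^k\le0$ and $z_j^{k+1}\ge J^{-3/2}$.

By (2.9), each contributes at least $\tau$ to the first entry of the minimum. The second entry is the sum of the nonnegative Bregman divergences of the terms of (2.8). Each of these walls contributes at least $\tau$ to that sum as well. ∎

**Lemma 2.6.** *Let $i\le k\le K_*$ and $\delta>0$. Suppose that for $i\le l<k$,*
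$$
Z_{l+1}\le\delta,\qquad T_{l+1}-T_l\le3\delta+e_l,\qquad e_l\ge0 .
$$
*Then*
$$
T_k-T_i\le\delta+4a\sum_{l=i}^{k-1}\min\{\sigma_l,\delta/a\}+\sum_{l=i}^{k-1}e_l .
$$

*Proof.* We first show that, for $i\le i'\le k'\le k$,
$$
T_{k'}-T_{i'}\le\delta+a\sum_{l=i'}^{k'-1}\sigma_l. \tag{2.12}
$$
We may assume $T_{k'}>T_{i'}$. Choose $r\in(i',k']$ with $t_r=\max_{l\le k'}t_l$.

If $u_j^r\ne u_j^{i'}$, then by (2.10) there is a first $l\in[i',r)$ with $z_j^l>0$. For this $l$,
$$
u_j^{i'}=u_j^l<\frac{t_l-j/J}{\sqrt J}\le\frac{t_r-j/J}{\sqrt J}=u_j^r+z_j^r .
$$
Hence $u_j^{i'}-u_j^r\le(z_j^r)_+$ for every $j$. Summing (2.11) gives
$$
T_{k'}-T_{i'}\le t_r-t_{i'}\le a\sum_{l=i'}^{r-1}q_l(0)+Z_r,
$$
which proves (2.12).

Call step $l$ long if $\sigma_l>\delta/a$, and let $I$ be the number of long steps in $[i,k)$. The other steps form at most $I+1$ consecutive runs. Apply (2.12) to each run and the hypothesis to each long step. The total increase of $T$ is at most
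$$
(I+1)\delta+a\sum_{l\text{ not long}}\sigma_l+3I\delta+\sum_le_l ,
$$
which is at most the stated bound. ∎

### 2.3. Complexity Results

**Theorem 2.7.** *Fix $D,L,R>0$ and $c\in(0,1)$. There is $c_1>0$, depending only on $c$, such that the following hold for all small $\varepsilon$.*

*(a) On some instance in $\mathcal F(D,L,R)$, every Newton–Krylov sequence that passes (2.1) and has $f(x^K)-f^*\le\varepsilon$ satisfies*
$$
N_K\ge c_1\Big(\frac{DR^2}{\varepsilon}\Big)^{1/2}\Big(\frac{LR^3}{\varepsilon}\Big)^{1/7}.
$$

*(b) If (2.1) is weakened to $f(x^k)\le f(x^0)$ for all $k$, the same statement holds with $1/9$ in place of $1/7$.*

*(c) If no bound is imposed on $L$, the bound in (a) becomes $c_1(DR^2/\varepsilon)^{3/4}$.*

*Proof.* Use (2.8) with $a=4\varepsilon$ and $Q(w^0)=\varepsilon$. Then $f(x^0)-f^*\le9\varepsilon$. Choose
$$
\text{(a) }J=\Big\lfloor\Big(\frac{cL}{1296\varepsilon}\Big)^{2/7}\Big\rfloor,\qquad
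\text{(b) }J=\Big\lfloor\Big(\frac{L}{324\varepsilon}\Big)^{2/9}\Big\rfloor,\qquad
\text{(c) }J=\Big\lfloor\Big(\frac{cD}{1296\varepsilon}\Big)^{1/2}\Big\rfloor .
$$
In case (c), take $L=DJ^{3/2}$. For small $\varepsilon$, (2.7) gives $J\tau\ge36\varepsilon/c$ in cases (a) and (c), and $\tau\ge9\varepsilon$ in case (b). Put $M=\lceil\sqrt{JD/\varepsilon}\,\rceil$. If $N_K\ge M$ we are done, so assume $N_K<M$.

Convexity and (2.1) imply $\langle g^k,s^k\rangle\le0$. Thus $f(x^k)\le f(x^0)$ in all three cases. By (2.9), $\sum_j\psi(z_j^k)\le9\varepsilon\le J\tau$. Convexity of $\psi$ then bounds the mean of the numbers $(z_j^k)_+$ by $J^{-3/2}$, so $Z_k\le1/J$.

We apply Lemma 2.6 with $\delta=1/J$. In case (b), $W_k\le\tau$, so Lemma 2.5 allows $e_k=0$. Under (2.1), we have $W_k\le(f(x^k)-f(x^{k+1}))/c$. We then take $e_k=W_k/(J\tau)$, and $\sum_ke_k\le1/4$.

By Lemma 2.4, $K_*\le K$ and $Q(w^K)\le Q(w^0)$. Lemma 2.6 and (2.5), with $h=1/(aJ)$, give
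$$
\frac34\le T_{K_*}\le\frac14+\frac{1+4\log(2M^{3/2})}{J}+56N_K\sqrt{\frac{\varepsilon}{JD}} .
$$
The middle term is at most $1/4$ for small $\varepsilon$. Hence $N_K\ge\frac1{224}\sqrt{JD/\varepsilon}$. Substitute $J$ and undo the scaling of Remark 2.1. ∎

Part (b) covers nonmonotone line searches that stay in the initial level set. The next theorem places no acceptance test on the steps.

**Theorem 2.8.** *For all $D,L,R,A>0$ and $p>18/11$, there is an instance in $\mathcal F(D,L,R)$ on which no infinite Newton–Krylov sequence satisfies*
$$
f(x^k)-f^*\le AN_k^{-p}\qquad\text{for all }k\ge1. \tag{2.13}
$$

*Proof.* We may assume $p<2$. Constants in this proof may depend on $D,L,A,p$. For small $\varepsilon$, use (2.8) with
$$
a=4\varepsilon,\qquad J=\lfloor\varepsilon^{-2/9}\rfloor,\qquad\omega=1,\qquad M=\lfloor N\rfloor+1,\qquad\text{where }N=(A/\varepsilon)^{1/p}.
$$
Suppose that (2.13) holds, and let $K$ be the last index with $N_K\le N$. Then $f(x^{K+1})-f^*\le\varepsilon$, so $K_*\le K+1$. For $1\le k\le K$, Lemma 2.3 applies with $\Gamma=2\sqrt{A/D}$. We show that $T_{K_*}\to0$ as $\varepsilon\to0$, uniformly over such sequences. This contradicts $T_{K_*}\ge3/4$.

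*Early steps.* Put $N^\circ=\varepsilon^{-0.21}$. If $N_k\le N^\circ$, then (2.6) gives
$$
a\Big|\sum_{l<k}q_l(0)\Big|\le C\varepsilon^{0.265}\le1/J .
$$
Induction with (2.10) and (2.11) shows that $u^k=0$ and $T_k\le1/J$ for all these $k$.

*Later steps.* Let $N^\circ\le\nu\le N$, and consider a step $l<K_*$ with $N_{l+1}>\nu/2$. By (2.7), (2.9) and (2.13), every $z_j^{l+1}$ is at most $C\nu^{-p/3}$. Hence $Z_{l+1}\le C\sqrt J\,\nu^{-p/3}$.

Apply the same bound to the first wall with $j/J>T_l$, for which $u_j^{l+1}=0$. This gives
$$
T_{l+1}-T_l\le1/J+C\sqrt J\,\nu^{-p/3}.
$$
Put $\delta(\nu)=C_1\sqrt J\,\nu^{-p/3}$. Then $\delta(N)$ has order $\varepsilon^{2/9}$, and for a large enough $C_1$,
$$
Z_{l+1}\le\delta(\nu),\qquad T_{l+1}-T_l\le2\delta(\nu).
$$

By Lemma 2.6 and (2.5), the steps $l<K_*$ with $\nu/2<N_{l+1}\le\nu$ together increase $T$ by at most
$$
C\big(\delta(\nu)\log(1/\varepsilon)+\nu\sqrt{\varepsilon\delta(\nu)}\big).
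$$
Sum over the values $\nu=N,N/2,N/4,\dots$ that are at least $N^\circ$. Both sums are geometric. The step $l=K$, if it precedes $K_*$, adds at most $2\delta(N)$. We obtain
$$
T_{K_*}\le C\Big(\varepsilon^{2/9}+\varepsilon^{0.07p-1/9}\log(1/\varepsilon)+\varepsilon^{11/18-1/p}\Big).
$$
All three exponents are positive because $p>18/11$. ∎

## 3. Regularized Newton Inertia

By cocoercivity, gradient steps of size at most $1/D$ pass the test (2.2). We show that regularized Newton steps pass it too, and that they are optimal among all steps (1.2) that do.

### 3.1. A Polynomial of Low Degree

Stop if $g^k=0$. Otherwise use (1.2) with
$$
\begin{gathered}
\theta_k=4\sqrt{L\|g^k\|},\qquad d_k=\big\lceil2\sqrt{D/\theta_k}\,\big\rceil,\\
\pi_k(\lambda)=-\frac{\lambda}{\theta_k}\Big(\frac{S_{d_k}(\lambda)}{S_{d_k}(-\theta_k)}\Big)^4,\qquad q_k(\lambda)=\frac{1-\pi_k(\lambda)}{\lambda+\theta_k}.
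\end{gathered} \tag{3.1}
$$
Since $\pi_k(-\theta_k)=1$, the function $q_k$ is a polynomial of degree $4d_k$.

Our main tool is a bound on the Taylor error that uses convexity. It applies Glaeser's inequality for nonnegative functions [20] to the Bregman divergence.

**Lemma 3.1.** *Let $y=\nabla f(x+s)-\nabla f(x)$ and $e=y-\nabla^2f(x)s$. Then*
$$
\|e\|^2\le4L\|s\|\langle s,y\rangle .
$$

*Proof.* The function $\varphi(z)=f(z+s)-f(z)-\langle\nabla f(z),s\rangle$ is nonnegative. Its gradient
$$
\nabla\varphi(z)=\int_0^1\big(\nabla^2f(z+\tau s)-\nabla^2f(z)\big)s\,d\tau
$$
is $2L\|s\|$-Lipschitz. The descent lemma and $\varphi\ge0$ give $\|\nabla\varphi(x)\|^2\le4L\|s\|\varphi(x)$. Finally, $\nabla\varphi(x)=e$, and $\varphi(x)\le\langle s,y\rangle$ by convexity. ∎

**Lemma 3.2.** *The steps (3.1) pass both (2.1) and (2.2) with $c=1/2$. For every minimizer $x^*$,*
$$
f(x^k)-f(x^{k+1})\ge\frac{\|g^{k+1}\|^2}{2\theta_k}, \tag{3.2}
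$$
$$
\|x^{k+1}-x^*\|\le\|x^k-x^*\|+\frac{\sqrt{2(\|g^k\|^2-\|g^{k+1}\|^2)}}{\theta_k}. \tag{3.3}
$$

*Proof.* Drop the index $k$ and mark the next iterate by $+$. Since $S_d$ has positive roots, (2.4) gives
$$
S_d(-\theta)\ge(2d+1)\Big(1+\frac{2d(d+1)\theta}{3D}\Big)\ge3(2d+1).
$$
Hence $|S_d(\lambda)/S_d(-\theta)|\le\frac13\min\{1,\sqrt{\theta/\lambda}\}$ on $[0,D]$. It follows that
$$
|\pi(\lambda)|\le\tfrac1{81}\min\{\lambda/\theta,\theta/\lambda\}\le\tfrac1{40}\min\{\lambda,\theta\}\,q(\lambda).
$$
The residual $r=g+(H+\theta I)s=\pi(H)g$ therefore satisfies
$$
\|r\|\le\tfrac1{40}\min\{\|Hs\|,\theta\|s\|\}.
$$
Also $\|s\|\le\frac43\|g\|/\theta$, so $L\|s\|\le\theta/12$. With $e=y-Hs$ and $\|e\|\le\frac L2\|s\|^2$, we have
$$
g^+=-\theta s+r+e,\qquad\|r+e\|\le\tfrac1{15}\theta\|s\|. \tag{3.4}
$$

Convexity gives $f(x)-f(x^+)\ge-\langle g^+,s\rangle\ge\frac{14}{15}\theta\|s\|^2$. Together with $\|g^+\|\le\frac{16}{15}\theta\|s\|$, this proves (3.2). Taylor's bound gives
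$$
f(x^+)-f(x)-\tfrac12\langle g,s\rangle\le\tfrac12\langle r-\theta s,s\rangle+\tfrac L6\|s\|^3\le0,
$$
which is (2.1).

By Lemma 3.1, $2\theta\langle s,y\rangle\ge6\|e\|^2$. Moreover, $\|r+e\|\le\frac1{40}\|y\|+\frac{41}{40}\|e\|$. Thus
$$
\|g\|^2-\|g^+\|^2=\|y\|^2+2\theta\langle s,y\rangle-2\langle r+e,y\rangle\ge\tfrac12\|y\|^2+\|e\|^2\ge\tfrac12\|r+e\|^2 .
$$
This proves (2.2).

Finally, (3.4) reads $x^++g^+/\theta=x+(r+e)/\theta$, which is an inexact proximal step as in [21]. Since $\langle g^+,x^+-x^*\rangle\ge0$, we get $\|x^+-x^*\|\le\|x-x^*\|+\|r+e\|/\theta$. This gives (3.3). ∎

The same proof, with $r=0$, applies to the exact step $s^k=-(H_k+\theta_kI)^{-1}g^k$.

**Theorem 3.3.** *Let $(f,x^0)\in\mathcal F(D,L,R)$ and $\bar R=R+\sqrt{\|g^0\|/L}$. For the method (3.1) and every $\varepsilon>0$, the first index $K$ with $f(x^K)-f^*\le\varepsilon$ satisfies*
$$
K\le C\Big(\frac{L\bar R^3}{\varepsilon}\Big)^{1/2},\qquad
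N_K\le C\Big(\frac{L\bar R^3}{\varepsilon}\Big)^{1/2}+C\Big(\frac{D\bar R^2}{\varepsilon}\Big)^{1/2}\Big(\frac{L\bar R^3}{\varepsilon}\Big)^{1/4},
$$
*where $C$ is an absolute constant.*

*Proof.* Consider any finite initial part of the sequence. Let $\Delta$ be the largest distance from its iterates to a minimizer $x^*$ with $\|x^0-x^*\|\le R$.

Put $G_i=2^{-i}\|g^0\|$, and let phase $i$ consist of the $k_i$ steps with $G_i/2<\|g^k\|\le G_i$. These steps are consecutive by (2.2). The objective gap at the start of the phase is at most $G_i\Delta$. Applying (3.2) to all steps of the phase except the last gives
$$
k_i\le1+C\Delta\sqrt{L/G_i}.
$$
By (3.3) and Cauchy–Schwarz, the phase increases the distance to $x^*$ by at most $C\sqrt{k_iG_i/L}$. With $\gamma=\sqrt{\|g^0\|/L}$, summation gives $\Delta\le R+C(\gamma+\sqrt{\gamma\Delta})$. Hence $\Delta\le C\bar R$ and $k_i\le C\bar R\sqrt{L/G_i}$.

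While the gap exceeds $\varepsilon$, we have $G_i>\varepsilon/(C\bar R)$. A step in phase $i$ costs at most $C(1+\sqrt D\,(LG_i)^{-1/4})$. Summing the resulting geometric series proves both bounds. ∎

### 3.2. A Matching Lower Bound

We replace the walls by a stiff valley whose floor bends $J$ times. Fix three smooth functions:

- a convex $\rho$ with $\rho=0$ on $(-\infty,0]$ and $\rho'=1$ on $[1,\infty)$;
- a function $\zeta\ge1$ with $\zeta(z)=1$ for $z\le1$ and $\zeta(z)=z$ for $z\ge2$;
- a cutoff $0\le\chi\le1$ with $\chi(z)=1$ for $z\le2$ and $\chi(z)=0$ for $z\ge3$.

Define $\psi_1$ by $\psi_1(0)=\psi_1'(0)=0$ and $\psi_1''(z)=\min\{z_+,1\}$. For $\xi=(t,v)\in\mathbb R\times\mathbb R^{2J}$, put
$$
\varrho=\frac{\zeta(J\|v\|)}J,\qquad \varphi_j=\varrho\,\rho\Big(\frac{t-j/J}{\varrho}\Big),\qquad U=t^2\|v\|^2+\sum_{j=1}^Jv_j^2\varphi_j,
$$
$$
\Phi(\xi)=\tfrac12\|v\|^2+\alpha\chi(\|\xi\|)U(\xi)+\psi_1(\|\xi\|-1).
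$$

**Lemma 3.4.** *There are absolute constants $\alpha\in(0,1/16]$ and $C_0$ such that, for every $J$, the function $\Phi$ is convex and $\nabla_{vv}^2\Phi\succeq\frac12I$. The norm and the Lipschitz constant of $\nabla^2\Phi$ are at most $C_0$.*

*Proof.* We have $\|v\|\le2\varrho$ and $\|\nabla^i\varrho\|\le C\varrho^{1-i}$ for $i=1,2,3$.

The map $(z,\varrho)\mapsto\varrho\rho(z/\varrho)$ is homogeneous of degree one, and is linear on each of the regions $z\le0$ and $z\ge\varrho$. Its derivatives of order $i\ge1$ are therefore $O(\varrho^{1-i})$. By the chain rule, $\|\nabla^i\varphi_j\|\le C\varrho^{1-i}$ for $i=1,2,3$.

For a unit direction with $v$-components $d_j$, the third derivative of $\sum_jv_j^2\varphi_j$ is at most
$$
C\sum_j\big(v_j^2\varrho^{-2}+|v_j||d_j|\varrho^{-1}+d_j^2\big)\le C
$$
in absolute value. On $\|\xi\|\le3$, the same use of Leibniz's rule bounds $U$ and its first three derivatives by an absolute constant. It also gives
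$$
|U|+|U_t|\le C\|v\|^2,\qquad\|\nabla_vU_t\|\le C\|v\|,\qquad 2\|v\|^2\le U_{tt}\le CJ\|v\|^2. \tag{3.5}
$$

The term $\psi_1(\|\xi\|-1)$ is convex, and its Hessian is bounded and Lipschitz with absolute constants. For $\|\xi\|\ge2$, this Hessian is at least $I/4$, so it dominates $\alpha\nabla^2(\chi U)$ when $\alpha$ is small. Small $\alpha$ also gives $\nabla_{vv}^2\Phi\succeq I/2$ everywhere.

For $\|\xi\|\le2$, consider the Hessian of $\frac12\|v\|^2+\alpha U$. Its $vv$ block is at least $I/2$. By (3.5), the Schur complement of this block is at least $(2\alpha-C\alpha^2)\|v\|^2$, which is nonnegative for small $\alpha$. ∎

**Theorem 3.5.** *Fix $D,L,R>0$ and $c\in(0,1)$, and put $\Lambda=\min\{LR^3,DR^2\}$. For all small $\varepsilon$, there is an instance in $\mathcal F(D,L,R)$ on which every Newton–Krylov sequence that passes (2.2) and has $f(x^K)-f^*\le\varepsilon$ satisfies*
$$
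K\ge c_2\Big(\frac\Lambda\varepsilon\Big)^{1/2},\qquad N_K\ge c_2\Big(\frac{DR^2}{\varepsilon}\Big)^{1/2}\Big(\frac\Lambda\varepsilon\Big)^{1/4}.
$$
*Here $c_2>0$ depends only on $c$.*

*Proof.* By scaling, assume $R=3$ and $\min\{D,L\}=C_0$. Constants below depend only on $c$. Put
$$
a=4\varepsilon,\qquad J=\Big\lfloor\frac\alpha8\sqrt{\frac ca}\Big\rfloor,\qquad b=\sqrt{\frac a{2J}},\qquad M=\big\lceil\sqrt D\,a^{-3/4}\big\rceil,\qquad\omega=\frac aD,
$$
$$
f(t,v,w)=\Phi(t,v)-at-b\langle\mathbf 1,v\rangle+Q(w),\qquad x^0=(0,b\mathbf 1,w^0).
$$
Then $\|b\mathbf 1\|=\sqrt a$ and $\|g^0\|\le2a$. The test (2.2) gives
$$
\|g^k\|\le2a,\qquad\sum_k\|y^k\|^2\le4a^2/c. \tag{3.6}
$$

*Step 1: location of the iterates.* Suppose $\|\nabla f(x)\|\le2a$. Strong convexity in $v$ and $\nabla_v\Phi(t,0)=0$ give $\|v\|\le3\sqrt a$. The $t$-derivative and (3.5) then give $\psi_1'(\|\xi\|-1)\le Ca$, so $\|\xi\|\le1+C\sqrt a$.

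These two bounds define a convex set that contains all iterates. On this set we have $\chi=1$, $\|v\|<1/J$, $\varrho=1/J$, and
$$
\Phi_{tt}\le C_2\sqrt a,\qquad\|\nabla_v\Phi_t\|\le C_2\sqrt a. \tag{3.7}
$$
The function $f$ is coercive, and its minimizers lie in the same set. Hence $(f,x^0)\in\mathcal F(D,L,3)$.

Everywhere $f\ge-a/2-at$. At the point $(7/8,b\mathbf 1,0)$, we have $f\le-a/2+2\alpha a-7a/8\le-5a/4$. Therefore $f(x^K)-f^*\le a/4$ forces $t_K\ge1/2$. Define $T_k$ as in Section 2.2.

*Step 2: few bends can be skipped.* If $t\le j/J$, then $\varphi_j$ and all its derivatives vanish. Apart from the term $\alpha v_j^2\varphi_j$, the function $f$ is invariant under swapping $v_j$ and $v_{J+j}$. At such a point with $v_j=v_{J+j}$, the swap therefore fixes the gradient and commutes with the Hessian.

By induction, $j/J>T_k$ implies $v_j^{k+1}=v_{J+j}^{k+1}$, and the corresponding two components of $g^k$ are equal.

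By the same symmetry argument, the coordinates $v_{J+1},\dots,v_{2J}$ always remain equal. Their common gradient component is
$$
v_{J+j}\Big(1+2\alpha t^2+\frac{\psi_1'(\|\xi\|-1)}{\|\xi\|}\Big)-b .
$$
By (3.6), its absolute value is at most $2a/\sqrt J$. Thus $v_{J+j}\ge b/2$ at every iterate.

Say that step $k$ skips $j$ if $T_k<j/J\le T_{k+1}-2/J$. In that case, at $x^{k+1}$,
$$
\partial_{v_j}f-\partial_{v_{J+j}}f=2\alpha v_j\varphi_j\ge\alpha b/J .
$$
This pair of coordinates contributes at least $\alpha^2a/(4J^3)$ to $\|y^k\|^2$. By (3.6), at most $16aJ^3/(c\alpha^2)\le J/4$ indices are skipped in total. Consequently,
$$
T_{k+1}-T_k\le\frac3J+e_k,\qquad e_k\ge0,\qquad\sum_ke_k\le\frac14. \tag{3.8}
$$
Since $T_K\ge1/2$, we get $K\ge J/12$. This is the first claim.

*Step 3: short steps move little.* Put $h=1/(C_2\sqrt a)$ and suppose $\sigma_k\le h$. Let $d=(d_t,d_v)$ be a unit eigenvector for the smallest eigenvalue $\lambda$ of $\nabla^2\Phi(\xi^k)$. By (3.7), $\lambda\le1/h$. The equation
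$$
(\nabla_{vv}^2\Phi-\lambda I)d_v=-d_t\nabla_v\Phi_t
$$
gives $\|d_v\|\le C\sqrt a$ and $|d_t|\ge1/2$. By (2.3),
$$
|\langle d,\xi^{k+1}-\xi^k\rangle|\le|q_k(\lambda)|\,\|g^k\|\le4a\sigma_k .
$$
Integrating the Hessian along the step, and using (3.6) and (3.7), gives
$$
\|v^{k+1}-v^k\|\le8a+C\sqrt a\,|t_{k+1}-t_k|.
$$
For small $a$, these estimates yield
$$
|t_{k+1}-t_k|\le Ca\sigma_k+Ca^{3/2}. \tag{3.9}
$$

*Step 4: the total cost.* We may assume $N_K<M$. Use (3.9) when $\sigma_k\le h$, and use (3.8) otherwise. Since $3/J\le Cah$, we obtain
$$
\frac14\le Ca\sum_{k<K}\min\{\sigma_k,h\}+CKa^{3/2}.
$$
Lemma 2.3 applies with $\Gamma^2=D/a$, because $Q(w^K)\le a/4$. Hence
$$
\frac14\le C\sqrt a\,\log(2M^{3/2}\Gamma)+CMa^{3/2}+\frac{CN_Ka^{3/4}}{\sqrt D}.
$$
The first two terms tend to zero with $a$. Thus $N_K\ge\sqrt D\,a^{-3/4}/C$. Undoing the scaling proves the second claim. ∎

**Corollary 3.6.** *Fix $D,L,R$ and $0<c\le1/2$. Among Newton–Krylov methods passing (2.2), the optimal worst-case number of iterations on $\mathcal F(D,L,R)$ is $\Theta(\varepsilon^{-1/2})$, and the optimal cost is $\Theta(\varepsilon^{-3/4})$, as $\varepsilon\to0$. The method (3.1) attains both.*

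*Proof.* Combine Theorems 3.3 and 3.5, using $\|g^0\|\le DR$. ∎

**Remark 3.7.** If $LR\le D$ and we restrict to instances with $\|g^0\|\le LR^2$, the two theorems also match in their dependence on $D$, $L$ and $R$. The hard instance satisfies this restriction for small $\varepsilon$.

## 4. Conclusions

Inertia built from the current Hessian and gradient cannot give Nesterov's worst-case rate per gradient or product, however its coefficients are selected. The conclusion holds for AIM and for the standard unpreconditioned Hessian-free Newton methods.

The results also measure how much of the degree $n-1$ in [1, Theorem 3.3] is needed for a dimension-free $O(1/k^2)$ iteration rate. Under the Armijo test, the average degree must be at least of order $k^{2/7}$ in the worst case. Order $k^{1/2}$ suffices, and it is necessary under the gradient-norm test.

Three questions are left open here. The optimal cost exponent under the Armijo test lies between $9/14$ and $3/4$. Our bounds do not cover a method that leaves the initial level set and promises accuracy only at selected iterates. They also do not cover the inertial term $g^k-g^{k-1}$, for which the product structure behind Lemma 2.3 is lost.
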